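# Shared Noise Unlocks Tensor Power Iteration: A Sharp Threshold for the Nested Matrix-Tensor Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the nested matrix-tensor model, all views of a data set share one dispersion noise, and clusters are estimated from the best rank-one approximation of the data tensor. We determine when the standard algorithm for this approximation, tensor power iteration, succeeds from a random start in logarithmic time. On pure noise, we show that the iteration climbs exactly to the spectral edge of the block contraction matrix. No method using $o(N)$ contractions climbs higher, where $N$ is the total dimension. In the nested model, the shared noise destabilizes this plateau precisely when its variance exceeds an explicit threshold. Below the threshold, nothing is recovered in $O(\log N)$ sweeps, even at signal strength $N^{1/2-\epsilon}$. Above it, the iteration escapes after an explicit multiple of $\log N$ sweeps, and a large constant signal suffices for convergence to the global optimum. The proofs embed the random trajectory in a deterministic tensor indexed by binary trees.

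## 1 Introduction

Many tensor estimators are defined as best rank-one approximations and computed by power iteration (De Lathauwer et al., 2000). For the spiked model of Richard & Montanari (2014), the estimator and the algorithm behave very differently. At order three, the estimator is informative at constant signal strength. The randomly initialized symmetric iteration needs a signal of order $N^{1/2}$, up to logarithms (Huang et al., 2022; Wu & Zhou, 2024).

Seddik et al. (2023) proposed the following model for multi-view clustering:
$$T=\beta_T\,M\otimes z+\frac{W}{\sqrt N},\qquad M=\beta_M\,x\otimes y+\frac{Z}{\sqrt{n_1+n_2}}.\tag{1}$$
Here $y$ carries the labels, $z$ weights the views, and the dispersion $Z$ is common to all views. Under convergence assumptions, they computed the alignments of the best rank-one approximation. This leaves open whether power iteration finds it. Lebeau et al. (2024) remark that no algorithm is known to compute it below $\beta_T\asymp N^{1/4}$, and study unfolding as a tractable substitute.

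We show that the plain iteration does find it at constant signal strength, and that the cause is the noise $Z$. For a cubic tensor with unit variances, the transition occurs at $\beta_T=\sqrt{2/3}$, whatever the value of $\beta_M$. As $\beta_T$ crosses this value, the class separation needed for clustering in logarithmic time drops from at least $N^{1/2-o(1)}$ to a constant.

**Key contributions:**

1. We identify the value reached by power iteration on a Gaussian tensor, and prove that it is optimal among methods using $o(N)$ contractions (Theorem 1).
2. We find the exact threshold for escaping this value in logarithmic time, and the escape time to leading order (Theorem 2).
3. Everywhere above the threshold, we prove convergence to the global optimum for large constant signal (Theorem 3), and apply this to clustering (Proposition 1).

**Related work on tensor dynamics:** The iteration converges to a critical point (Uschmajew, 2015), and its linearization is a Gauss–Seidel scheme (Zhang & Golub, 2001). These facts do not say which critical point is reached.

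Cugliandolo & Kurchan (1993) predicted that local dynamics in pure spherical spin glasses stall at a threshold energy. Sellke (2024) proved this for single-species Langevin dynamics in the low-temperature limit. Huang & Sellke (2023) found the optimal value for Lipschitz algorithms in multi-species models. Our Lemma 2 is a deterministic counterpart of their bound, and Theorem 1 needs no Lipschitz condition.

The idea that recovery starts when threshold states become unstable is due to Sarao Mannelli et al. (2019). They developed it by methods of statistical physics for a different model, in which the signal is also observed through a matrix. Tabanelli et al. (2025) study a related coupled model. In (1), the instability is produced by noise alone.

Our tools adapt Gaussian conditioning (Bolthausen, 2014), tree expansions of iterative algorithms (Bayati et al., 2015; Jones & Pesenti, 2024), and the Fock space computation of spectral edges (Lehner, 1999).

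## 2 Notation and Background

We write w.h.p. for "with probability tending to one as $N\to\infty$". When $i,j,l$ denote modes, $\{i,j,l\}=\{1,2,3\}$.

### 2.1 Tensor Notations and Contractions

We identify $T\in\mathbb R^{n_1\times n_2\times n_3}$ with the trilinear form $T(u,v,w)$. Its maximum over unit vectors is the spectral norm $\|T\|$. A maximizer gives a best rank-one approximation $\|T\|\,u\otimes v\otimes w$.

For $q\in\mathbb R^{n_j}\otimes\mathbb R^{n_l}$, the contraction of $T$ with $q$ is $T[q]\in\mathbb R^{n_i}$. We write $T[v,w]$ for $T[v\otimes w]$.

### 2.2 Tensor Power Iteration

Draw $v_0,w_0$ uniformly on their spheres, independently of each other and of $T$. One *sweep* consists of the three updates
$$u_{t+1}=\frac{T[v_t,w_t]}{\|T[v_t,w_t]\|},\quad v_{t+1}=\frac{T[u_{t+1},w_t]}{\|T[u_{t+1},w_t]\|},\quad w_{t+1}=\frac{T[u_{t+1},v_{t+1}]}{\|T[u_{t+1},v_{t+1}]\|}.\tag{2}$$
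We call each denominator the *value* of its update, since it equals $T(u,v,w)$ at the current vectors. Put $\lambda_t=T(u_t,v_t,w_t)$.

Suppose an update replaces $\sigma$ by $\sigma'$ and changes the value from $\lambda$ to $\lambda'$. Then $\lambda=\lambda'\langle\sigma,\sigma'\rangle$, so
$$\lambda'-\lambda=\tfrac12\lambda'\|\sigma'-\sigma\|^2\ge0.\tag{3}$$

## 3 Main Results

### 3.1 The Nested Matrix-Tensor Model

In (1), $x,y,z$ are unit vectors and $N=n_1+n_2+n_3$. The entries of $W$ and $Z$ are independent centered Gaussians with variances $1$ and $\sigma_M^2$.

**Assumption 1 (Growth rate).** For fixed $c_1,c_2,c_3>0$, we have $n_i/N=c_i+O(N^{-1/2})$.

The two relevant parameters are the signal strength and the strength of the shared noise:
$$\beta=\beta_T\beta_M,\qquad \gamma=\frac{\beta_T^2\sigma_M^2}{c_1+c_2}.$$
We keep $\gamma$ fixed. The case $\gamma=0$ is the ordinary spiked tensor model.

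### 3.2 Edge, Threshold and Growth Rate

For $\kappa\ge0$, let $g_i(\kappa)$ be the positive root of $g(g+\kappa)=c_i$, and put
$$\Lambda(\kappa)=\kappa+g_1+g_2+g_3=\frac{c_i}{g_i}+g_j+g_l,\qquad \Gamma(\kappa)=\frac{\kappa+g_3}{g_1+g_2}.\tag{4}$$
The $g_i$ are strictly decreasing, and $\Gamma$ increases strictly to infinity. The function $\Lambda$ is strictly convex. Its minimizer $\kappa_*>0$ is characterized by $\sum_i g_i/(2g_i+\kappa)=1$. Define
$$\lambda_*=\Lambda(\kappa_*),\qquad \gamma_*=\Gamma(\kappa_*).$$
For $\gamma>\gamma_*$, let $\kappa_\gamma>\kappa_*$ solve $\Gamma(\kappa_\gamma)=\gamma$, and set
$$\rho=\Big(\frac{\Lambda(\kappa_\gamma)}{\lambda_*}\Big)^2>1,\qquad t_N=\frac{\log N}{2\log\rho}.$$
For cubic tensors, $\lambda_*=\sqrt{8/3}$, $\gamma_*=1$ and $\rho=(1+\gamma)^2/(4\gamma)$.

**Remark 1 (Spectral meaning).** The numbers $-g_i$ solve the Stieltjes equations for the block contraction matrix of pure noise (Seddik et al., 2021), and $\lambda_*$ is the right edge of its spectrum. The shared noise multiplies the variance of one row and column of this matrix by $1+\gamma$. For $\gamma>\gamma_*$ this creates an outlier at $\Lambda(\kappa_\gamma)$. The proofs do not rely on this interpretation.

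### 3.3 The Plateau

**Theorem 1 (Pure noise).** *Let $T=W/\sqrt N$.*

1. *If $t\to\infty$ and $t=o(N)$, then $\lambda_t\to\lambda_*$ in probability.*
2. *Consider any algorithm that accesses $T$ only through $o(N)$ adaptively chosen contractions with pairs of vectors. For every $\epsilon>0$, its unit outputs satisfy $T(u,v,w)\le\lambda_*+\epsilon$ w.h.p.*

### 3.4 The Sharp Threshold

The *alignments* at time $t$ are $|\langle u_t,x\rangle|$, $|\langle v_t,y\rangle|$ and $|\langle w_t,z\rangle|$.

**Theorem 2 (Escape from the plateau).** *Fix $\epsilon\in(0,1/2)$.*

1. *Let $\gamma\le\gamma_*$ and $0\le\beta\le N^{1/2-\epsilon}$. For every fixed $A$, w.h.p. all alignments are at most $N^{-1/2+\epsilon}$ for all $t\le A\log N$.*
2. *Let $\gamma>\gamma_*$ and let $\beta\ge0$ be fixed. W.h.p. all alignments are at most $N^{-\epsilon/3}$ for $t\le(1-\epsilon)t_N$. Moreover, there is $\alpha>0$, independent of $\epsilon$, such that w.h.p.*
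$$|\langle w_t,z\rangle|\ge\alpha\quad\text{and}\quad\lambda_t\ge\lambda_*+\alpha\qquad\text{for all }(1+\epsilon)t_N\le t\le N/\log N.$$

### 3.5 Convergence to the Global Optimum

**Theorem 3 (Global convergence).** *Let $\gamma>\gamma_*$ and $\epsilon>0$. There is $\beta_0$, depending only on $\gamma$, $\epsilon$ and the $c_i$, such that the following holds w.h.p. for each fixed $\beta\ge\beta_0$. The best rank-one approximation $T_*$ of $T$ is unique, and*
$$\|\lambda_t\,u_t\otimes v_t\otimes w_t-T_*\|_F\le 2^{-(t-(1+\epsilon)t_N)}\qquad\text{for all }t\ge(1+\epsilon)t_N.$$

Thus, at a fixed large $\beta$, increasing the noise variance $\sigma_M^2$ can turn failure into success.

**Remark 2 (Scope).** The threshold $\gamma_*$ concerns random initialization and logarithmic time. It is not a hardness statement: for example, $z$ can also be estimated from the third unfolding (Lebeau et al., 2024). We do not identify the smallest admissible $\beta_0$.

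## 4 Application to Multi-view Clustering

Consider $n$ points in dimension $p$, seen through $m$ views:
$$X=(\mu\bar y^\top+Z)\otimes h+W,\qquad \bar y\in\{\pm n^{-1/2}\}^n,$$
where $Z$ and $W$ now have entry variances $1/(p+n)$ and $1/N$. This is (1) with $(n_1,n_2,n_3)=(p,n,m)$, $\beta_M=\|\mu\|$, $\beta_T=\|h\|$ and $\sigma_M=1$. The critical strength of the views is therefore
$$h_*=\sqrt{(c_1+c_2)\gamma_*}.$$
For $(p,n,m)=(150,300,60)$, as in the experiments of Seddik et al. (2023), $h_*\approx0.71$.

Estimate the labels by the signs of $v_t$, and measure accuracy up to a global sign. Let $\varphi$ be the standard normal distribution function.

**Proposition 1 (Clustering by power iteration).** *Fix $\|h\|>0$ and $\epsilon\in(0,1/2)$.*

1. *If $\|h\|\le h_*$, $\|\mu\|\le N^{1/2-\epsilon}$ and $t=O(\log N)$, the accuracy tends to $1/2$ in probability.*
2. *If $\|h\|>h_*$, $\|\mu\|$ is a sufficiently large constant and $t\ge(1+\epsilon)t_N$, the accuracy is $\varphi\big(\hat\alpha/\sqrt{1-\hat\alpha^2}\big)+o_P(1)$. Here $\hat\alpha$ is the alignment of the best rank-one approximation with $\bar y$.*

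In the second case, the accuracy of the estimator of Seddik et al. (2023) is attained in $O(pnm\log N)$ operations, with no special initialization.

## 5 Conclusion & Perspectives

Randomly initialized power iteration first reaches the spectral edge $\lambda_*$. It leaves this plateau in logarithmic time exactly when $\gamma>\gamma_*$, and it then computes the best rank-one approximation if the signal is a large enough constant. Two questions remain open. One is the behavior for $\gamma\le\gamma_*$ on longer time scales. The other is the exact signal strength at which the labels are recovered after the escape.

## References

- Bayati, M., Lelarge, M., Montanari, A. (2015). Universality in polytope phase transitions and message passing algorithms. *Ann. Appl. Probab.*
- Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*
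- Cugliandolo, L., Kurchan, J. (1993). Analytical solution of the off-equilibrium dynamics of a long-range spin-glass model. *Phys. Rev. Lett.*
- De Lathauwer, L., De Moor, B., Vandewalle, J. (2000). On the best rank-1 and rank-$(R_1,\dots,R_N)$ approximation of higher-order tensors. *SIAM J. Matrix Anal. Appl.*
- Huang, B., Sellke, M. (2023). Algorithmic threshold for multi-species spherical spin glasses. arXiv:2303.12172.
- Huang, J., Huang, D. Z., Yang, Q., Cheng, G. (2022). Power iteration for tensor PCA. *JMLR.*
- Jones, C., Pesenti, L. (2024). Fourier analysis of iterative algorithms. arXiv:2404.07881.
- Lebeau, H., Seddik, M. E. A., Goulart, J. H. de M. (2024). Performance gaps in multi-view clustering under the nested matrix-tensor model. *ICLR.*
- Lehner, F. (1999). Computing norms of free operators with matrix coefficients. *Amer. J. Math.*
- Richard, E., Montanari, A. (2014). A statistical model for tensor PCA. *NeurIPS.*
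- Sarao Mannelli, S., Biroli, G., Cammarota, C., Krzakala, F., Zdeborová, L. (2019). Who is afraid of big bad minima? Analysis of gradient-flow in spiked matrix-tensor models. *NeurIPS.*
- Seddik, M. E. A., Achab, M., Goulart, H., Debbah, M. (2023). A nested matrix-tensor model for noisy multi-view clustering. arXiv:2305.19992.
- Seddik, M. E. A., Guillaud, M., Couillet, R. (2021). When random tensors meet random matrices. arXiv:2112.12348.
- Sellke, M. (2024). The threshold energy of low temperature Langevin dynamics for pure spherical spin glasses. *Comm. Pure Appl. Math.*
- Tabanelli, H., Mergny, P., Zdeborová, L., Krzakala, F. (2025). Computational thresholds in multi-modal learning via the spiked matrix-tensor model. arXiv:2506.02664.
- Tomioka, R., Suzuki, T. (2014). Spectral norm of random tensors. arXiv:1407.1870.
- Uschmajew, A. (2015). A new convergence proof for the higher-order power method and generalizations. *Pac. J. Optim.*
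- Wu, Y., Zhou, K. (2024). Sharp analysis of power iteration for tensor PCA. *JMLR.*
- Zhang, T., Golub, G. (2001). Rank-one approximation to high order tensors. *SIAM J. Matrix Anal. Appl.*

# Supplementary Material

## A Technical Proofs

**Additional notations.** Constants $c,C$ may change from line to line. A bound containing $N^{\pm o(1)}$ means that, for every fixed $\delta>0$, it holds w.h.p. with $N^{\pm\delta}$.

The noise in (1) has variance $(1+\gamma_N)/N$ in the slice along $z$ and $1/N$ in orthogonal slices, where $\gamma_N=\gamma+O(N^{-1/2})$. Hence
$$T=T^0+\beta\,x\otimes y\otimes z,\qquad T^0(u,v,w)=G(u,v,Dw).$$
Here $G$ has i.i.d. $\mathcal N(0,1/N)$ entries, and $D$ multiplies $z$ by $\sqrt{1+\gamma_N}$ and fixes $z^\perp$. We write $\gamma$ for $\gamma_N$, since the difference is absorbed in the error of Lemma 1(b). We also use $\|G\|\le C$ w.h.p. (Tomioka & Suzuki, 2014).

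### A.1 Embedding in the Tree Tensor

Give each mode countably many *leaves*, each of which is a tree of that mode. If $b',b''$ are trees of two different modes, the unordered pair $[b',b'']$ is a tree of the third mode. Let $\mathcal H_i$ be the real Hilbert space having the trees of mode $i$ as an orthonormal basis. The bracket extends to an isometry $q\mapsto[q]$ from $\mathcal H_j\otimes\mathcal H_l$ into $\mathcal H_i$, with range orthogonal to the leaves. Define
$$\hat G(u,v,w)=\sqrt{c_1}\langle u,[v,w]\rangle+\sqrt{c_2}\langle v,[u,w]\rangle+\sqrt{c_3}\langle w,[u,v]\rangle.$$
This is a bounded trilinear form with nonnegative coefficients.

A *query procedure* maintains subspaces $K_i\subset\mathbb R^{n_i}$, initially zero. In each step it does one of two things, based on its past and on randomness independent of $G$:

- it adds a vector of its choice to some $K_i$;
- it picks a query $q\in K_j\otimes K_l$, observes $G[q]$, and adds this vector to $K_i$.

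Power iteration on $T$ is such a procedure, once $x,y,z,v_0,w_0$ have been added.

**Lemma 1 (Embedding).** *For a procedure with $o(N)$ steps, there are linear isometries $\iota:K_i\to\mathcal H_i$, extended step by step, with the following properties. When a chosen vector is added, its normalized component orthogonal to $K_i$ is sent to an unused leaf. Moreover:*

*(a) $G(u,v,w)-\hat G(\iota u,\iota v,\iota w)\to0$ in probability, uniformly over unit vectors of the final subspaces.*

*(b) There is a random $\Xi\ge1$ with $\mathbb E\,\Xi^2\le C$ such that, for every $k$ and every $q$ in the span of the queries of one mode made in the first $k$ steps,*
$$\|\iota G[q]-\hat G[\iota q]\|\le\Xi k^2N^{-1/2}\|q\|.$$

*Proof.* By Gram–Schmidt, and after dropping redundant steps, assume that the queries of each mode are orthonormal and that chosen vectors are unit vectors in $K_i^\perp$. Let $Q_i$ be the span of the queries of mode $i$.

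Step $k$ adds one unit vector $e_k\perp K_i$. If $e_k$ is chosen, send it to an unused leaf. For a query $q$, put $f=P_{K_i}^\perp G[q]$, $e_k=f/\|f\|$ and $\iota e_k=[\iota q]$. By induction, $\iota$ is an isometry.

After each step, also reveal $G$ on $K_1\otimes K_2\otimes K_3$. The revealed information is the projection of $G$ onto the adaptively chosen space
$$K_1\otimes K_2\otimes K_3+\textstyle\sum_i\mathbb R^{n_i}\otimes Q_i.$$
Conditionally on it, $G$ is still $\mathcal N(0,I/N)$ on the orthogonal complement. For a new query, $K_i^\perp\otimes q$ lies in this complement, so $f\sim\mathcal N(0,P_{K_i}^\perp/N)$.

The new slice $G(e_k,\cdot,\cdot)$ on $K_j\otimes K_l$ therefore has three parts:

- It vanishes on earlier queries of mode $i$, whose responses lie in the old $K_i$.
- It equals $\|f\|$ on the current query, if there is one.
- It is conditionally $\mathcal N(0,I/N)$ on the orthogonal complement of these queries.

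The corresponding slice of $\hat G\circ\iota$ is $\sqrt{c_i}\,q$ for a query and zero for a chosen vector. Indeed, the other two terms of $\hat G$ vanish, because every older basis vector is sent to a leaf or to a combination of brackets of older vectors.

Thus $\Delta=G-\hat G\circ\iota$ is an orthogonal sum of slices $\Delta_k$ with $\mathbb E\|\Delta_k\|_F^2\le Ck^2/N$. Put $\Xi^2=1+N\sum_kk^{-4}\|\Delta_k\|_F^2$. After $k$ steps, $\|\Delta\|_F\le\Xi k^2N^{-1/2}$. For $q\in Q_i$ we have $G[q]\in K_i$, and the description of the basis vectors gives $\hat G[\iota q]\in\iota K_i$. This proves (b).

For (a), the terms $(\|f\|-\sqrt{c_i})\,e_k\otimes q$ have total spectral norm at most $3\max\big|\|f\|-\sqrt{c_i}\big|=o_P(1)$. Evaluate the rest of $\Delta$ at three fixed unit coordinate vectors in the bases $(e_k)$. The result is a sum of conditionally centered Gaussians with total conditional variance at most $3/N$. A union bound over a net of size $e^{O(k)}$ bounds its spectral norm by $O_P(\sqrt{k/N})$. ∎

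### A.2 Proof of Theorem 1

**Lemma 2 (Norm of the tree tensor).** *For unit vectors, $\hat G(u,v,w)\le\lambda_*$.*

*Proof.* We may assume finite support. Write $\sigma(b)$ for the coefficient of a tree $b$ in $u$, $v$ or $w$. Then $\hat G(u,v,w)$ is the sum, over non-leaf trees $b=[b',b'']$, of $\sqrt{c_i}\,\sigma(b)\sigma(b')\sigma(b'')$, where $i$ is the mode of $b$.

List the trees in the support, and their subtrees, with children before parents. Among the trees of mode $i$ listed so far, let $m_i=\sum\sigma(b)^2$, and let $p_i=\sum\sigma(b')^2\sigma(b'')^2$ over the non-leaves. At every stage $p_i\le m_jm_l$. With $\kappa=\kappa_*$, consider the potential
$$V=\kappa\sqrt{m_1m_2m_3}+\textstyle\sum_ig_i\sqrt{m_ip_i}.$$

Suppose that listing a tree changes $(m_i,p_i)$ from $(s^2m,r^2p)$ to $(m,p)$, with $r,s\in[0,1]$. Its term in $\hat G$ is at most $\sqrt{mp}\sqrt{c_i(1-s^2)(1-r^2)}$. Meanwhile $V$ increases by at least $\sqrt{mp}\,[\kappa(1-s)+g_i(1-sr)]$. By Cauchy–Schwarz and $c_i=g_i(g_i+\kappa)$,
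$$g_isr+\sqrt{c_i(1-s^2)(1-r^2)}\le\sqrt{g_i^2+g_i\kappa(1-s^2)}\le g_i+\kappa(1-s).$$
So each term is at most the increase of $V$. At the end, $V\le\kappa+\sum_i g_i=\lambda_*$. ∎

Call the run of (2) on $\hat G$, started from two leaves, the *ideal run*. Denote its values by $\hat\lambda_t$.

**Lemma 3 (The ideal run is optimal).** *We have $\hat\lambda_t\uparrow\lambda_*$.*

*Proof.* The first update has value $\sqrt{c_1}$. By (3), $\hat\lambda_t$ increases to some $\lambda_\infty\le\lambda_*$, and the steps tend to zero. Let $L_\sigma f=[f,\sigma]$, which is an isometry for unit $\sigma$. Then
$$\lambda_\infty u_t=\sqrt{c_1}[v_t,w_t]+\sqrt{c_2}L_{w_t}^*v_t+\sqrt{c_3}L_{v_t}^*w_t+o(1),$$
and likewise in the other modes. All iterates have nonnegative coefficients.

Write $f_t\gtrsim f'_t$ if $\|(f'_t-f_t)_+\|\to0$, with the positive part taken coefficientwise. This relation is transitive and additive, and contractions with nonnegative entries preserve it.

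Let $\bar g_1$ be the largest $g\ge0$ with $\sqrt{c_1}\,u_t\gtrsim g[v_t,w_t]$, and define $\bar g_2,\bar g_3$ similarly. The maximum exists, and pairing with $[v_t,w_t]$ gives $\bar g_1\le\sqrt{c_1}$. The display above yields
$$\lambda_\infty u_t\gtrsim\sqrt{c_1}[v_t,w_t]+(\bar g_2+\bar g_3)u_t.$$
By maximality, $\lambda_\infty\bar g_i\ge c_i+\bar g_i(\bar g_j+\bar g_l)$ for each $i$.

With $\kappa=\lambda_\infty-\sum_i\bar g_i$, this reads $\bar g_i(\bar g_i+\kappa)\ge c_i$. Since $\bar g_i\le\sqrt{c_i}$, we get $\kappa\ge0$ and $\bar g_i\ge g_i(\kappa)$. Hence $\lambda_\infty\ge\Lambda(\kappa)\ge\lambda_*$. ∎

For part 2 of Theorem 1, add the queried vectors and the outputs to the $K_i$, and apply Lemmas 1(a) and 2. For fixed $t$, Lemma 1(b) and continuity give $\lambda_t\to\hat\lambda_t$ in probability. Lemma 3, monotonicity and part 2 then give part 1. ∎

### A.3 The Linearized Sweep

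We first recall a classical Gauss–Seidel identity, due to Reich and Ostrowski. Let $H=\lambda I-E-E^*$, where $\lambda>0$ and $E$ is bounded and strictly block lower triangular. Its *Gauss–Seidel operator* is $J=(\lambda I-E)^{-1}E^*$. Since $H\mu=(\lambda I-E)(\mu-J\mu)$,
$$\langle J\mu,HJ\mu\rangle=\langle\mu,H\mu\rangle-\lambda\|J\mu-\mu\|^2.\tag{5}$$
If $H\succeq0$ on a $J$-invariant subspace, summing (5) and applying Cauchy–Schwarz gives $\|J^k\mu\|\le C\sqrt{k+1}\,\|\mu\|$ on that subspace.

Declare some leaves *marked*, and call a tree marked if it contains one. Each $\mathcal H_i$ splits into marked and unmarked subspaces. The form $\hat G$ vanishes when exactly one argument is marked.

Fix a *base* $s=(s_1,s_2,s_3)$ of unmarked unit vectors. On marked vectors, $\hat G(\mu_i,\mu_j,s_l)=\langle\mu_i,\Phi_{ij}\mu_j\rangle$, where
$$\Phi_{ij}=\sqrt{c_i}L_{ij}+\sqrt{c_j}L_{ji}^*,\qquad L_{ij}\mu_j=[\mu_j,s_l],\qquad \Phi_{ii}=0.$$
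The isometries $L_{ij}$ and $L_{il}$ have orthogonal ranges, because the marked child has a different mode. Marked leaves and their images under products of the $L_{ij}$ are called *words*. The words are orthonormal, and $\Phi$ acts on them by a nonnegative matrix.

Regard $z$ as a leaf, and let $D$ multiply it by $\sqrt{1+\gamma}$ and fix all other trees. Let $J=J(s)$ be the Gauss–Seidel operator of $H=\lambda_*I-D\Phi D$ on the marked space.

**Lemma 4 (Frozen sweep).** *The following hold uniformly in $s$.*

*(a) If $z$ is unmarked or $\gamma\le\gamma_*$, then $\|J^k\|\le C\sqrt{k+1}$.*

*(b) Otherwise there are a vector $\psi$ and a linear form $\ell$, bounded and uniformly continuous in $s$, such that $J\psi=\rho\psi$, $\ell J=\rho\ell$ and $\ell(\psi)=\langle\psi,z\rangle=1$. Moreover, $\ell(z)$ is a nonzero constant, and*
$$\|J^k\mu-\rho^k\ell(\mu)\psi\|\le C\sqrt{k+1}\,\|\mu\|.$$

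*Proof.* With $g_i=g_i(\kappa_*)$,
$$\langle\mu,\Phi\mu\rangle=2\sum_{i\ne j}\sqrt{c_i}\langle L_{ij}^*\mu_i,\mu_j\rangle\le\sum_{i\ne j}\Big(\frac{c_i}{g_i}\|L_{ij}^*\mu_i\|^2+g_i\|\mu_j\|^2\Big).$$
Apply this to $D\mu$. Since the $L_{ij}^*$ annihilate leaves, (4) gives
$$\langle\mu,H\mu\rangle\ge(g_1+g_2)(\gamma_*-\gamma)\langle\mu,z\rangle^2.\tag{6}$$
This proves (a).

For (b), take $g_i=g_i(\kappa_\gamma)$. Put $\omega_{ij}=1$ for $j<i$ and $\omega_{ij}=1/\rho$ for $j>i$. In terms of $\phi=D\psi$, the equation $J\psi=\rho\psi$ is
$$\lambda_*D^{-2}\phi_i=\textstyle\sum_j\omega_{ij}\Phi_{ij}\phi_j.$$
Define $\phi$ on the words built from $z$ as follows. The leaf $z$ has coefficient $\sqrt{1+\gamma}$, and each application of $L_{ij}$ multiplies the coefficient by $\omega_{ij}g_i\sqrt{\rho/c_i}$.

At a non-leaf word of mode $i$, the right side is its coefficient times $\rho^{-1/2}(c_i/g_i+g_j+g_l)=\lambda_*$. At $z$, the factor is $\rho^{-1/2}(g_1+g_2)=\lambda_*/(1+\gamma)$. So the equation holds.

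To check square summability, note that $\Lambda g_i=c_i+g_i(g_j+g_l)$ is strictly decreasing in $\kappa$. Hence the squared multipliers are strictly smaller than $\pi_i=g_i(\kappa_*)^2/c_i$. The equation for $\kappa_*$ says $\sum_i\pi_i/(1+\pi_i)=1$. So the matrix $(\pi_i\mathbf 1_{i\ne j})$ fixes the positive vector $(\pi_i/(1+\pi_i))_i$ and has spectral radius one. The mass of words of length $k$ therefore decays geometrically. This also gives uniform continuity in $s$.

Reversing the order of the modes gives, in the same way, an eigenvector $\tilde\psi$ of $\tilde J=(\lambda_*I-E^*)^{-1}E$ with eigenvalue $\rho$. By (5), the form $H$ is negative at both $\psi$ and $\tilde\psi$.

Since $HJ=\tilde J^*H$, the hyperplane $(H\tilde\psi)^\perp$ is $J$-invariant. On it $H\succeq0$, for otherwise $H$ would be negative definite on a plane, contradicting (6). In particular $\langle H\tilde\psi,\psi\rangle\ne0$. Set $\ell(\mu)=\langle H\tilde\psi,\mu\rangle/\langle H\tilde\psi,\psi\rangle$. The denominator is computed on words, so it does not depend on $s$. The stated bound follows from (5).

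Finally, $H\tilde\psi=(1-\rho)(\lambda_*I-E^*)\tilde\psi$, and the third block row of $E^*$ is zero. So $\langle H\tilde\psi,z\rangle=(1-\rho)\lambda_*\ne0$. ∎

### A.4 Proof of Theorem 2

Apply Lemma 1, adding first $x,y,z$ and then $v_0,w_0$, and suppress $\iota$. Mark the leaves $x,y,z$. Let $\mu_t$ be the marked part of $(u_t,v_t,w_t)$, and let $s_t$ be its unmarked part, normalized in each mode. Put
$$a_t=\langle w_t,z\rangle,\qquad \varepsilon_t=\Xi(t+1)^2N^{-1/2},\qquad p_t=\|\mu_t\|+\varepsilon_t.$$
All alignments are at most $p_t$. Enlarge $\Xi$, keeping it tight, so that $\|\mu_0\|\le\varepsilon_0$. When $\gamma\le\gamma_*$, set $\rho=1$ and $\ell=0$.

**Linearization.** Each contraction equals its tree counterpart up to $O(\varepsilon_t)$. If $(1+\beta)p_t\le1$, the spike contributes $O(\beta p_t^2)$ during the next sweep, and $p_{t+1}\le Cp_t$. So for fixed $t$ we have $p_t=O(\Xi N^{-1/2})$ w.h.p., and the run converges to the ideal run.

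By Lemma 3 and (3), for every $\eta>0$ there is $t_0(\eta)\ge1/\eta$ such that w.h.p.
$$\lambda_t\ge\lambda_*-\eta\quad\text{for all }t\ge t_0(\eta).\tag{7}$$
Call $t$ *$\eta$-regular* if $t\ge t_0(\eta)$ and $(1+\beta)p_t\le\eta$.

At such a time, Lemma 2 and (7) put all values of the next sweep within $C\eta$ of $\lambda_*$. By (3), the steps are at most $C\sqrt\eta$. Taking marked parts in (2) gives
$$\|\mu_{t+1}-J(s_t)\mu_t\|\le C\sqrt\eta\,\|\mu_t\|+C\varepsilon_t,\qquad \|s_{t+1}-s_t\|\le C\sqrt\eta.$$

Fix $r>1$. With $J,\ell,\psi$ evaluated at $s_t$, define
$$\ell_t=\ell(\mu_t),\qquad B_t=\sup_{k\ge0}r^{-k}\|J^k\mu_t-\rho^k\ell_t\psi\|+\Xi r^tN^{-1/2}.$$
Then $|a_t-\ell_t|\le B_t$ and $p_t\le C(|\ell_t|+B_t)$. By Lemma 4, the supremum is a bounded seminorm in $\mu_t$, uniformly continuous in the base, which $J$ expands by at most $r$. Hence, at $\eta$-regular times,
$$|\ell_{t+1}-\rho\ell_t|\le\omega(|\ell_t|+B_t),\qquad B_{t+1}\le rB_t+\omega(|\ell_t|+B_t),\tag{8}$$
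where $\omega\to0$ as $\eta\to0$ for fixed $r$.

**Upper bound.** By (8), $|\ell_t|+B_t$ grows by a factor at most $\max(\rho,r)+2\omega$ per sweep. We may take $r$ close to one and then $\eta$ small. Induction gives
$$p_t\le N^{-1/2+o(1)}\rho^t\tag{9}$$
for $t\le A\log N$ in part 1, and for $t\le(1-\epsilon)t_N$ in part 2. In both ranges, (9) keeps $(1+\beta)p_t$ small, as the induction requires. This proves part 1 and the first claim of part 2.

From now on $\gamma>\gamma_*$ and $\beta$ is fixed. Fix $1<r<r_1<r_2<\rho$.

**Response to the initial overlap.** Consider the tree dynamics for $\hat G(\cdot,\cdot,D\,\cdot)$, linearized on the marked space along the ideal run. Let $R(t',t)$ be the $(z,z)$ entry of its propagator from time $t$ to time $t'$.

All entries of these propagators are nonnegative, so $R(t'',t)\ge R(t'',t')R(t',t)$. The path through $[z,u_{t+1}]$ gives $R(t+1,t)\ge c_2/\lambda_*^2$. For fixed $k$, Lemmas 3 and 4 give
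$$\lim_{t\to\infty}R(t+k,t)=\langle z,J^kz\rangle=\ell(z)\rho^k+O(\sqrt{k+1}).$$
Thus $\ell(z)>0$, and the limit exceeds $r_2^k$ for some $k$. It follows that $R(t,0)\ge c\,r_2^t$ for all $t$.

Now write $w_0=\theta z+\sqrt{1-\theta^2}\,w^\perp$. For fixed $t$, regard $a_t$ as a function of $\theta$. Near zero its second derivative is bounded w.h.p., because $\|T\|\le C$ and all values are bounded below. For each fixed small $\theta$, Lemma 1 shows that $a_t(\theta)$ converges to its tree counterpart. Finite differences then give $a_t'(0)\to R(t,0)$ in probability.

The actual $\theta$ is independent of $(T,v_0,w^\perp)$, and $\sqrt N\theta$ converges in law to $\mathcal N(0,1/c_3)$. Since $\sqrt Na_t=\sqrt Na_t(0)+R(t,0)\sqrt N\theta+o_P(1)$, we obtain
$$\limsup_N\mathbb P\big(\sqrt N|a_t|\le K\big)\le CKr_2^{-t}\qquad\text{for every }K>0.\tag{10}$$

**Growth.** Consider the cone $|\ell_t|\ge K_0B_t$. Choose $K_0$ large and then $\eta_0$ small. By (8), the following hold at $\eta_0$-regular times:

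- The cone is preserved, and inside it
$$r_1\le a_{t+1}/a_t\le2\rho,\qquad |a_t|\asymp|\ell_t|\asymp p_t.\tag{11}$$
- Outside the cone, $B_{t+1}\le r_1B_t$.

If the cone is not entered between $t_0(\eta_0)$ and a fixed time $t$, then $\sqrt N|a_t|\le C\Xi r_1^t$. By (10) and the tightness of $\Xi$, the limiting probability of this event tends to zero as $t\to\infty$. So the entry time is tight.

Let $\tau$ be the first time with $(1+\beta)p_t>\eta_0$. At entry, $|\ell_t|\ge N^{-1/2}$. By (11), for each $\eta$, all but boundedly many times between entry and $\tau$ are $\eta$-regular. At those times $|\ell_{t+1}/\ell_t-\rho|\le2\omega$. Together with (9), this gives $\tau/t_N\to1$ in probability.

**No return.** By (11), $|a_\tau-a_{\tau-1}|\ge c$. So (3) and (7) give $\lambda_t\ge\lambda_*+c$ for all $t\ge\tau$, w.h.p. On the other hand, Lemmas 1(a) and 2 give, uniformly in $t\le N/\log N$,
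$$\lambda_t\le\lambda_*\sqrt{1+\gamma a_t^2}+\beta\,|\langle u_t,x\rangle\langle v_t,y\rangle a_t|+o_P(1).\tag{12}$$
Therefore $|a_t|\ge\alpha$ for $\tau\le t\le N/\log N$. ∎

### A.5 Proof of Theorem 3

In this section $c,C$ are independent of $\beta$, while $C_\beta$ may depend on it. The main task is to show that the small initial overlaps with $x$ and $y$ do not cancel during the escape. We use the following elementary lemma twice.

**Lemma 5 (Locking).** *Let $C\ge1$ and $P_t\ge|m_t|$, and suppose that*
$$|m'_{t+1}|\ge|\chi_tm_t|/C-CP_t,\qquad |m_{t+1}|\ge|\chi_tm'_{t+1}|/C-C(P_t+|m'_{t+1}|),$$
$$P_{t+1}\le C(P_t+|m'_{t+1}|+|m_{t+1}|).$$
*Call $t$ locked if $P_t\le4C|m_t|$. There is $\bar\chi=\bar\chi(C)$ such that, whenever $|\chi_t|\ge\bar\chi$:*

*(a) If $t$ is locked, then so is $t+1$, and $|m_{t+1}|\ge\chi_t^2|m_t|/(8C^2)\ge2|m_t|$.*

*(b) If $t+1$ is not locked, then $P_{t+1}\le4CP_t$.*

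*Proof.* For large $|\chi_t|$, the second inequality gives $|m'_{t+1}|\le|m_{t+1}|+P_t$. So $P_{t+1}\le2C(P_t+|m_{t+1}|)$, which implies (b). If $t$ is locked, the first inequality gives $|m'_{t+1}|\ge|\chi_tm_t|/(2C)$. The second then gives $|m_{t+1}|\ge\chi_t^2|m_t|/(8C^2)\ge\max(P_t,2|m_t|)$, which implies (a). ∎

**Step 1: Capture.** Let $\|T^0\|\le C_1$. Say that the run is *captured* once a value reaches $100C_1$. By (3), every later update then has a component of norm at most $1/100$ orthogonal to its planted vector.

Use the coordinates $\tilde u=u/\langle u,x\rangle$, and likewise $\tilde v,\tilde w$. The first update becomes
$$\tilde u\leftarrow\frac{\beta x+T^0[\tilde v,\tilde w]}{\beta+T^0(x,\tilde v,\tilde w)},$$
and the others are analogous. For large $\beta$, a sweep preserves the set where these vectors have norm at most two, and is $O(1/\beta)$-Lipschitz on it.

Every global maximizer is a fixed point with value at least $\beta-C_1\ge100C_1$, so it lies in this set. Hence $T_*$ is unique, and the error $k$ sweeps after capture is at most $C_\beta2^{-k}$. It suffices to prove capture by time $(1+3\epsilon/4)t_N$.

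**Step 2: Comparison with the run without signal.** By rotation invariance, take $x,y$ uniform and independent of each other and of $(T^0,v_0,w_0)$. A superscript $0$ denotes the run on $T^0$ from the same start. Section A.4 applies to it with $z$ as the only mark. From now on $\tau,\alpha,s_t$ and regularity refer to this run, so they do not depend on $\beta$.

Apply Lemma 1 to the following procedure. It adds $z,v_0,w_0$ and performs $\log^2N$ sweeps on $T^0$. It then adds $x,y$ and performs $\log^2N$ sweeps on $T$.

Put $\varepsilon=N^{-1/2}\log^5N$. W.h.p. the error in Lemma 1(b) is at most $\varepsilon\|q\|$. Also $x,y$ are within $\varepsilon$ of the leaves $\hat x,\hat y$ that they create. These leaves do not occur in the run on $T^0$.

Let $d_t=(d^u_t,d^v_t,d^w_t)$ be the difference of the two runs. Applying Lemma 1(b) to differences of queries gives
$$\lambda\,d^u_{t+1}=\Pi\Big(\hat G[d^v_t,Dw^0_t]+\hat G[v^0_t,Dd^w_t]+\beta a^0_t\langle v_t,y\rangle x\Big)+O_\beta\big((\|d_t\|+\varepsilon)^2\big).\tag{13}$$
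Here $\lambda$ is the value of this update on $T^0$, and $\Pi$ projects orthogonally to $u^0_{t+1}$. The other two updates are analogous. In the third one, the spike belongs to the remainder.

Consider the linear part of (13) without the spike. At $\eta$-regular times it is within $O(\sqrt\eta)$ of the Gauss–Seidel operator of $\lambda_*I-\Pi D\Phi D\Pi$. Now $\Phi_{ij}=\hat G(\cdot,\cdot,s_l)$ acts on the whole space, with $s=s_t$, and $\Pi$ projects orthogonally to $s$ in each mode. On trees containing $z$, this operator is $J(s_t)$.

On the other trees we use the near-optimality of $s$. For a unit tangent vector $\xi$ and small $\theta$, Lemma 2 gives
$$2\hat G(s)+\theta^2\langle\xi,\Phi\xi\rangle=\hat G(s+\theta\xi)+\hat G(s-\theta\xi)\le2\lambda_*+\lambda_*\theta^2+C\theta^4.$$
Since $\hat G(s)\ge\lambda_*-C\eta$, taking $\theta=\eta^{1/4}$ yields $\Pi\Phi\Pi\preceq(\lambda_*+C\sqrt\eta)I$. So (5) applies on these trees after increasing $\lambda_*$ by $C\sqrt\eta$.

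Consequently, for each $k$ and small enough $\eta$, the product of the linear parts over $k$ consecutive $\eta$-regular sweeps has norm at most $C\rho^k$, with $C$ independent of $k$.

Fix $\delta>0$. For $t\le(1-\delta)t_N$, and as long as $\|d_t\|=o(1)$, (9) bounds the spike and the remainder by $o(1)\|d_t\|+N^{-1+o(1)}\rho^t$. Induction over blocks of $k$ sweeps, with $k$ arbitrarily large, gives $\|d_t\|\le N^{-1+o(1)}\rho^t$ in this range.

At all times, $\|d_t\|+\varepsilon$ grows by a factor at most $C_\beta$ per sweep. Since $\delta$ is arbitrary and $\tau/t_N\to1$,
$$\|d_t\|\le N^{-1/2+o(1)}\ \ (t\le\tau),\qquad \|d_t\|\le N^{-0.4}\ \ (t\le t_2).\tag{14}$$
Here $t_2=\tau+h$ and $h=\lfloor\delta_0\log N\rfloor$. We choose $\delta_0=\delta_0(\beta)>0$ so that $C_\beta^h\le N^{0.05}$ and $h\le\epsilon t_N/4$.

**Step 3: The linear system for the signal.** Now mark only $\hat x,\hat y$, and let $\nu_t$ be the marked part of the run on $T$. Put $\chi_t=\beta a^0_t$. By (13) and (14), for $t\le t_2$ the vector $\nu_t$ solves the following system up to errors $O_\beta(N^{-0.8})$:
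$$\begin{aligned}
\lambda\nu^u_{t+1}&=\Phi_{12}\nu^v_t+\Phi_{13}\nu^w_t+\chi_t\big(\langle\nu^v_t,\hat y\rangle+f_t\big)\hat x,\\
\lambda\nu^v_{t+1}&=\Phi_{21}\nu^u_{t+1}+\Phi_{23}\nu^w_t+\chi_t\big(\langle\nu^u_{t+1},\hat x\rangle+f'_{t+1}\big)\hat y,\\
\lambda\nu^w_{t+1}&=\Phi_{31}\nu^u_{t+1}+\Phi_{32}\nu^v_{t+1}.
\end{aligned}\tag{15}$$
The initial condition is zero, and the forcing is $f_t=\langle v^0_t,y\rangle$, $f'_t=\langle u^0_t,x\rangle$. Each line uses the current value and the current base $(u^0,v^0,Dw^0)$ of the run on $T^0$.

Fix $r'>1$. Without the $\chi_t$ terms, Lemma 4(a) and the same blocking argument bound the propagator over $k$ sweeps by $Cr'^k$, until $|a^0_t|$ reaches a small constant depending on $r'$. Restoring these terms costs a factor at most $\prod_t(1+C|\chi_t|)^2$. By (11), $\sum_{t\le\tau}|\chi_t|\le C\beta$.

So the propagators are at most $N^{o(1)}$ up to time $\tau$, and at most $N^{0.05+o(1)}$ up to time $t_2$. If $\bar\nu$ is the exact solution of (15), then
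$$\langle v_{t_2},y\rangle=\langle\bar\nu^v_{t_2},\hat y\rangle+f_{t_2}+O(N^{-0.7})=\langle b',x\rangle+\langle b,y\rangle+O(N^{-0.7}),\tag{16}$$
where the vectors $b,b'$ depend only on the run on $T^0$.

**Step 4: No cancellation.** We claim that w.h.p.
$$\|b\|\ge c(c\beta^2)^h.\tag{17}$$
Replacing $(x,z)$ by $(-x,-z)$ if needed, assume $a^0_t>0$ during the growth phase (11). Let $t_1$ be the first time with $\chi_t\ge1$. For large $\beta$ it lies in this phase, and $\tau-t_1\to\infty$ as $\beta\to\infty$. By (11) and the tightness of the entry time,
$$|\chi_t|\le Cr_1^{t-t_1}\ \ (t\le t_1),\qquad r_1^j\le\chi_{t_1+j}\le(2\rho)^{j+1}\ \ (0\le j\le\tau-t_1).$$

Let $\zeta$ solve (15) with the forcing $f_t=\langle v^0_t,v^0_{t_1}\rangle$, $f'_t=0$. Put
$$m_t=\langle\zeta^v_t,\hat y\rangle+f_t,\qquad m'_t=\langle\zeta^u_t,\hat x\rangle,\qquad P_t=\|\zeta_t\|+1.$$
These satisfy the hypotheses of Lemma 5. By linearity, $m_{t_2}=\langle b,v^0_{t_1}\rangle$.

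Use the propagator bound with $r'=r<r_1$. It gives $\|\zeta_{t_1}\|\le C$. It also shows that the forcing before time $t_1-k$ contributes at most $C(r/r_1)^k$ to $\zeta_{t_1}$.

Fix $j$ and $k$, and freeze the system on the window $[t_1-k,t_1+j]$. That is, start from zero, keep $\chi_t$, and replace the base by $s_{t_1}$, the values by $\lambda_*$, and $f_t$ by $1$. In this window $|a^0_t|=O_j(1/\beta)$, so all its times are $\eta$-regular with $\eta\to0$ as $\beta\to\infty$. Freezing therefore changes $m_{t_1+j}$ by at most $C_j(r/r_1)^k$, plus a term that vanishes as $\beta\to\infty$.

The frozen system has nonnegative coefficients in the basis of words. So in that system $m_{t_1}\ge1$ and $m_{t+1}\ge(\chi_t/\lambda_*)^2m_t$. Choosing $k$ and then $\beta$ large in terms of $j$, we get for the original system
$$m_{t_1+j}\ge\tfrac12\,r_1^{j(j-1)}\lambda_*^{-2j}.$$

Choose $j_0$ with $r_1^{j_0}\ge\bar\chi$. Then $P_{t_1+j_0}\le C$. If time $t_1+j$ were not locked, Lemma 5 would give $P_{t_1+j}\le C^j$. For a large fixed $j$, this contradicts the last display. So $t_1+j$ is locked.

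All later times up to $t_2$ are locked too, since $\chi_t$ increases until $\tau$ and $|\chi_t|\ge\alpha\beta$ afterwards. As $P_t\ge1$, Lemma 5(a) gives $|m_{t_2}|\ge c(c\beta^2)^h$. This proves (17).

The vector $y$ is uniform and independent of $(x,b,b')$, so $\langle b,y\rangle$ has conditional density at most $C\sqrt N/\|b\|$. By (16) and (17),
$$|\langle v_{t_2},y\rangle|\ge(c\beta^2)^hN^{-1/2-o(1)}.\tag{18}$$

**Step 5: Growth until capture.** By (14) and (3), the run on $T$ has $\lambda_t\ge\lambda_*+c$ for $t\ge\tau$. Before capture, its third update gives $\beta|\langle u_t,x\rangle\langle v_t,y\rangle|\le101C_1$. Then (12) gives $|a_t|\ge c$, with $c$ independent of $\beta$.

Before capture, all values also lie in $[c,100C_1]$. The marked part of a contraction of $T^0$ is at most $C$ times the sum of $\varepsilon$ and the norms of the marked parts of its arguments. So Lemma 5 applies to the run itself, with
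$$m_t=\langle v_t,y\rangle,\qquad m'_t=\langle u_t,x\rangle,\qquad \chi_t=\beta a_t,\qquad P_t=\|\nu_t\|+\varepsilon.$$

By (14), $P_\tau\le N^{-1/2+o(1)}$. If $t_2$ were not locked, we would have $P_{t_2}\le C^hN^{-1/2+o(1)}$. Since $h\asymp\log N$, this contradicts (18) for large $\beta$.

Hence $t_2$ is locked. From then on $|m_t|$, which starts above $c\varepsilon$ and cannot exceed one, is multiplied by at least $c\beta^2$ in each sweep until capture. For large $\beta$ this takes at most $\epsilon t_N/4$ sweeps. So capture occurs by time $(1+3\epsilon/4)t_N$ w.h.p. ∎

### A.6 Proof of Proposition 1

The law of $v_t$ is invariant under orthogonal maps fixing $\bar y$. Hence $v_t=\theta\bar y+\sqrt{1-\theta^2}\,\xi$, where $\xi$ is uniform on the unit sphere of $\bar y^\perp$ and independent of $\theta$.

Represent $\xi$ as a normalized projection of a standard Gaussian vector. By the Glivenko–Cantelli theorem, the empirical distribution function of the numbers $n\bar y_i\xi_i$ converges uniformly to $\varphi$. So the accuracy is
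$$\varphi\big(|\theta|/\sqrt{1-\theta^2}\big)+o_P(1).$$
In case 1, $\theta\to0$ in probability by Theorem 2. In case 2, $|\theta|-\hat\alpha\to0$ in probability by Theorem 3. Both theorems are applied with $\epsilon/2$ in place of $\epsilon$. ∎
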